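\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{AdamX-OCO: A regret proof with no metric-growth term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of the regret theorem of Caldas, Belo and Soares for the
online variant of AdamX, with the same hypotheses and constants. The usual
argument follows the distance to the comparator and must then account for the
growth of the metric. We follow the slack in the diameter constraint instead. A
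growing metric can only increase this slack, so the theorem follows by summing
one three-line inequality. We also show that the step-size envelope behind this
monotonicity is needed: without it, the regret can be linear.
\end{abstract}

\section{Introduction}

Adaptive gradient methods change their metric as they run, and a regret analysis
has to deal with that change. Examples include AdaGrad~\cite{duchi,mcmahan} and
AMSGrad~\cite{reddi}. AdamX, introduced by Caldas, Belo and Soares~\cite{adamx},
also rescales each step according to the cosine between consecutive gradients.
Their main theorem bounds the regret of a momentum-free variant for online convex
optimization (OCO).

The standard proof of such bounds is due to Zinkevich~\cite{zinkevich}. It bounds
the regret of one round by a difference of squared distances, sums by parts,
estimates the resulting metric-growth terms by the diameter, and adds up those
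estimates. This is the textbook argument~\cite{hazan,orabona}. It underlies the
analyses of AMSGrad~\cite{reddi,alacaoglu} and AdamX~\cite{adamx}, as well as
other recent work~\cite{ou,zhang}.

Potential functions offer another way to organize these arguments. Bansal and
Gupta~\cite{bansal} use the squared distance divided by the step size. That
potential rises when the step size falls, and the rise has to be paid for. Closest
to our proof, Rodomanov et al.~\cite[Eq.~(3.8)]{rodomanov} avoid summation by
parts for scalar metrics: in each round they isolate the growth term and bound it
by a second telescoping sequence. In dual averaging, Nesterov~\cite{nesterov}
normalizes the regularizer to be nonnegative, which makes his potential monotone
in the scale parameter. We apply a sign normalization of this kind to the distance
potential, one coordinate at a time. The growth term then does not arise.

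This note makes two contributions. First, we prove Theorem~1 of~\cite{adamx} in
full from a single potential, quoting no outside result. Second, we show that the
monotone step-size envelope used by the proof cannot be removed from the
algorithm.

\section{Method}

Let $\K\subset\R^d$ be convex and compact, and write $\norm{x}_A^2=x^\top Ax$.
Algorithm~\ref{alg:oco} restates Algorithm~2 of~\cite{adamx} with the schedule
$\alpha_t=\eta/\sqrt t$ of their theorem. Squares, roots and maxima of vectors act
on each coordinate, and $H_{t,i}$ is the $i$th diagonal entry of $H_t$. The cosine
is
\[
c_t=\frac{\ip{g_t}{g_{t-1}}}{\norm{g_t}_2\norm{g_{t-1}}_2},\qquad c_1=0.
\]
If a gradient vanishes, $c_t$ may be given any value in $[-1,1]$.

\begin{algorithm}[ht]
\caption{AdamX-OCO~\cite{adamx}}
\label{alg:oco}
\begin{algorithmic}[1]
\REQUIRE $\theta_1\in\K$, $\eta>0$, $\epsilon>0$, $\lambda\ge0$, $\beta_2\in[0,1)$
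\STATE $v_0\leftarrow0$, $\tilde v_0\leftarrow0$, $q_0\leftarrow+\infty$
\FOR{$t=1$ \TO $T$}
  \STATE Play $\theta_t$ and receive $g_t\in\partial f_t(\theta_t)$
  \STATE $v_t\leftarrow\beta_2v_{t-1}+(1-\beta_2)g_t^2$,\quad
         $\hat v_t\leftarrow v_t/(1-\beta_2^t)$
  \STATE $\tilde v_t\leftarrow\max\{\tilde v_{t-1},\hat v_t\}$,\quad
         $H_t\leftarrow\diag(\sqrt{\tilde v_t}+\epsilon\mathbf 1)$
  \STATE $\gamma_t\leftarrow e^{\lambda c_t}$,\quad
         $q_t\leftarrow\min\{q_{t-1},\eta\gamma_t/\sqrt t\}$
  \STATE $y_t\leftarrow\theta_t-q_tH_t^{-1}g_t$,\quad
         $\theta_{t+1}\leftarrow\argmin_{\theta\in\K}\norm{\theta-y_t}_{H_t}^2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Put $A_t=H_t/q_t=\diag(a_{t,1},\dots,a_{t,d})$ and $A_0=0$. Then
$y_{t,i}=\theta_{t,i}-g_{t,i}/a_{t,i}$, and $\theta_{t+1}$ is the point of $\K$
nearest to $y_t$ in the norm $\norm{\cdot}_{A_t}$. Unrolling the two envelopes
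gives
\begin{equation}\label{eq:weights}
a_{t,i}=\Bigl(\epsilon+\max_{s\le t}\sqrt{\hat v_{s,i}}\Bigr)
\cdot\max_{s\le t}\frac{\sqrt s}{\eta\gamma_s},
\end{equation}
so each weight $a_{t,i}$ is nondecreasing in $t$.

\section{Regret Guarantees for AdamX-OCO}

\paragraph{Setting.}
The losses $f_t:\K\to\R$ are convex and otherwise arbitrary. The regret against
$u\in\K$ is $R_T(u)=\sum_{t=1}^T(f_t(\theta_t)-f_t(u))$.

\begin{assumption}[Boundedness]\label{as:bounded}
There are $D_\infty,G_\infty>0$ with $\norm{x-u}_\infty\le D_\infty$ for all
$x,u\in\K$ and $\norm{g_t}_\infty\le G_\infty$ for all $t$.
\end{assumption}

The only geometric input is the textbook fact that projecting onto $\K$ does not
increase the distance to a point of $\K$.

\begin{lemma}[Projection]\label{lem:proj}
$\norm{\theta_{t+1}-u}_{A_t}\le\norm{y_t-u}_{A_t}$ for every $u\in\K$.
\end{lemma}

\begin{proof}
Let $p=\theta_{t+1}$. The function $s\mapsto\norm{p+s(u-p)-y_t}_{A_t}^2$ on
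$[0,1]$ is smallest at $0$, so $(p-y_t)^\top A_t(u-p)\ge0$. Hence
$\norm{(u-p)+(p-y_t)}_{A_t}^2\ge\norm{u-p}_{A_t}^2$.\qed
\end{proof}

\paragraph*{The Regret Bound}

\begin{theorem}[Caldas, Belo and Soares~\cite{adamx}]\label{thm:main}
Under Assumption~\ref{as:bounded}, Algorithm~\ref{alg:oco} satisfies, for every
$u\in\K$ and $T\ge1$,
\begin{align}
R_T(u)&\le\frac{D_\infty^2}{2q_T}\sum_{i=1}^dH_{T,i}
 +\frac12\sum_{t=1}^Tq_t\sum_{i=1}^d\frac{g_{t,i}^2}{H_{t,i}}\label{eq:fine}\\
&\le\frac{dD_\infty^2(G_\infty+\epsilon)}{2\eta e^{-\lambda}}\sqrt T
 +\frac{\eta e^\lambda dG_\infty^2}{\epsilon}\sqrt T.\label{eq:coarse}
\end{align}
In particular, $R_T(u)=O(\sqrt T)$.
\end{theorem}

\begin{proof}
Define the \emph{slack}
\[
\Phi_t(x)=\sum_{i=1}^da_{t,i}\bigl[D_\infty^2-(x_i-u_i)^2\bigr].
\]
On $\K$ the brackets are nonnegative, so $\Phi_t\ge\Phi_{t-1}$ there. By
Lemma~\ref{lem:proj}, then expansion of the square, then this monotonicity and the
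definition of a subgradient,
\begin{align*}
\Phi_t(\theta_{t+1})&\ge\Phi_t(y_t)\\
&=\Phi_t(\theta_t)+2\ip{g_t}{\theta_t-u}-\textstyle\sum_ig_{t,i}^2/a_{t,i}\\
&\ge\Phi_{t-1}(\theta_t)+2\bigl(f_t(\theta_t)-f_t(u)\bigr)
 -\textstyle\sum_ig_{t,i}^2/a_{t,i}.
\end{align*}
Sum over $t$. The slack starts at $\Phi_0(\theta_1)=0$ and ends at
$\Phi_T(\theta_{T+1})\le D_\infty^2\sum_ia_{T,i}$, which gives~\eqref{eq:fine}.

The first factor in~\eqref{eq:weights} lies in $[\epsilon,G_\infty+\epsilon]$,
because $\hat v_{s,i}$ is a weighted mean of $g_{1,i}^2,\dots,g_{s,i}^2$. The
second lies in $[e^{-\lambda}\sqrt t/\eta,\,e^{\lambda}\sqrt t/\eta]$, because
$|c_s|\le1$. Thus
\[
a_{T,i}\le\frac{(G_\infty+\epsilon)e^\lambda\sqrt T}{\eta},\qquad
\frac{g_{t,i}^2}{a_{t,i}}\le\frac{\eta e^\lambda G_\infty^2}{\epsilon\sqrt t},
\]
and $\sum_{t\le T}t^{-1/2}\le\int_0^Tx^{-1/2}\,dx=2\sqrt T$
gives~\eqref{eq:coarse}.\qed
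\end{proof}

\begin{remark}[Role of the cosine]
The proof of~\eqref{eq:fine} applies to any positive nondecreasing weights,
however they depend on the data. The cosine enters only in~\eqref{eq:coarse},
through $|c_t|\le1$. The stabilized cosine of~\cite{adamx} is therefore covered
too.
\end{remark}

\paragraph*{Removing the Envelope}

The comparison $\Phi_t\ge\Phi_{t-1}$ relies on the envelope $q_t$. For the raw
step $\eta\gamma_t/\sqrt t$, Caldas et al.\ give a bound involving the variation
of the metric and caution that this variation may be large. The next example,
which is independent of Theorem~\ref{thm:main}, shows that the regret itself can
be linear. It adapts the period-three construction that Reddi et
al.~\cite{reddi} used against Adam.

\begin{proposition}[Linear regret with raw alignment]
Fix $\lambda,\eta,\epsilon>0$ and $\beta_2\in[0,1)$, and replace $q_t$ in
Algorithm~\ref{alg:oco} by $\eta\gamma_t/\sqrt t$. There are linear losses on
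$\K=[0,1]$ with bounded gradients for which $R_T(1)/T$ has a positive limit.
\end{proposition}

\begin{proof}
Choose $2<b<1+e^{2\lambda}$, so that $\kappa=e^\lambda+(1-b)e^{-\lambda}>0$. Let
$f_t(\theta)=g_t\theta$, where the $g_t$ repeat the block $(1,1,-b)$. In every
block after the first, the multipliers $\gamma_t$ are
$(e^{-\lambda},e^\lambda,e^{-\lambda})$. The update subtracts $s_t\gamma_tg_t$ and
clips to $[0,1]$, where $s_t=\eta/(H_t\sqrt t)$ is nonincreasing and
$\epsilon\le H_t\le b+\epsilon$.

Write $x_k=\theta_{3k+1}$ and $\sigma_k=s_{3k+3}$ for $k\ge1$. The two downward
steps from $x_k$ end at or below
$\max\{0,x_k-(e^{-\lambda}+e^\lambda)\sigma_k\}$, and the third step adds at most
$be^{-\lambda}\sigma_k$. Hence
\[
x_{k+1}\le\max\{b\sigma_k,\;x_k-\kappa\sigma_k\}.
\]
Fix $\delta>0$. For all large $k$ we have $b\sigma_k\le\delta$. Since
$\sum_k\sigma_k=\infty$, the sequence $x_k$ then enters $[0,\delta]$ and stays
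there. So $x_k\to0$, and $\theta_t\to0$ because the steps tend to zero. Therefore
$R_T(1)=\sum_{t\le T}g_t\theta_t-\sum_{t\le T}g_t=(b-2)T/3+o(T)$.\qed
\end{proof}

\section{Comparison}

\subsubsection{Baseline Proofs}
We compare three earlier routes to~\eqref{eq:fine}. The \textbf{original}
proof~\cite{adamx} derives a one-step bound from a proximal form of the update, a
three-point identity and Young's inequality. The \textbf{textbook}
route~\cite{zinkevich,hazan,orabona} obtains the same bound from
Lemma~\ref{lem:proj}. With $z_t=\theta_t-u$, both then need the further stage
\begin{align*}
\sum_{t=1}^T\bigl(\norm{z_t}_{A_t}^2-\norm{z_{t+1}}_{A_t}^2\bigr)
&=\sum_{t=1}^T\norm{z_t}_{A_t-A_{t-1}}^2-\norm{z_{T+1}}_{A_T}^2\\
&\le D_\infty^2\sum_{t=1}^T\tr(A_t-A_{t-1})=D_\infty^2\tr A_T.
\end{align*}
The shortest earlier route we know, which we call \textbf{per-round}, combines
Lemma~\ref{lem:proj} with the bookkeeping of~\cite{rodomanov}, carried over to
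diagonal metrics. It avoids rearranging the sum, but it still forms the growth
term, bounds it, and sums the increments alongside the distances.

\begin{table}[ht]
\caption{Steps used by each route to~\eqref{eq:fine}. All four also use the
subgradient inequality, optimality of the projection, and a sum over rounds.}
\label{tab:steps}
\centering
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lcccc}
\toprule
Step & Original & Textbook & Per-round & Slack\\
\midrule
Proximal form, Young's inequality & yes & no  & no  & no\\
Summation by parts                & yes & yes & no  & no\\
Growth term formed and bounded    & yes & yes & yes & no\\
Metric increments summed          & yes & yes & yes & no\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Extent of the Simplification}
Our proof replaces the last three rows of Table~\ref{tab:steps} by the observation
that a weighted sum of nonnegative numbers grows with its weights. The earlier
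proofs are already short, and ours rests on the same elementary facts: expanding
$\Phi_t$ recovers the per-round inequality. The gain comes from the choice of
potential, which removes a stage of the argument and leaves a single sequence to
telescope.

\section{Conclusions}

We proved the AdamX-OCO regret theorem, with its original constants, by following
the weighted slack in the diameter constraint. Projection and metric growth both
increase the slack, so only the gradient step needs a calculation. The argument
covers projected subgradient descent with any positive nondecreasing diagonal
metric. For AdamX-OCO with $\lambda>0$, dropping the step-size envelope that
provides this monotonicity can make the regret linear.

\begin{thebibliography}{99}

\bibitem{alacaoglu}
Alacaoglu, A., Malitsky, Y., Mertikopoulos, P., Cevher, V.: A new regret analysis
for Adam-type algorithms. In: ICML (2020)

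\bibitem{bansal}
Bansal, N., Gupta, A.: Potential-function proofs for first-order methods.
arXiv:1712.04581 (2017)

\bibitem{adamx}
Caldas, F., Belo, R., Soares, C.: AdamX: Cosine similarity meets gradient descent.
arXiv:2609.11867 (2026)

\bibitem{duchi}
Duchi, J., Hazan, E., Singer, Y.: Adaptive subgradient methods for online learning
and stochastic optimization. JMLR \textbf{12}, 2121--2159 (2011)

\bibitem{hazan}
Hazan, E.: Introduction to online convex optimization. arXiv:1909.05207,
Theorem~3.1

\bibitem{mcmahan}
McMahan, H.B., Streeter, M.: Adaptive bound optimization for online convex
optimization. In: COLT (2010)

\bibitem{nesterov}
Nesterov, Y.: Primal-dual subgradient methods for convex problems. Math. Program.
\textbf{120}, 221--259 (2009)

\bibitem{orabona}
Orabona, F.: Online learning: A modern introduction using convex optimization.
arXiv:1912.13213, Theorem~2.13

\bibitem{ou}
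Ou, W., Wang, X.: Revisiting AdaGrad in stochastic convex optimization: Last
iterates, high probability, and lower bounds. arXiv:2609.32729, Appendix~E.3
(2026)

\bibitem{reddi}
Reddi, S.J., Kale, S., Kumar, S.: On the convergence of Adam and beyond. In: ICLR
(2018)

\bibitem{rodomanov}
Rodomanov, A., Kavis, A., Wu, Y., Antonakopoulos, K., Cevher, V.: Universal
gradient methods for stochastic convex optimization. arXiv:2402.03210 (2024)

\bibitem{zhang}
Zhang, W.: Data-dependent regret and Polyak corrections for constrained online
convex optimization. arXiv:2607.25480, Appendix~A.8 (2026)

\bibitem{zinkevich}
Zinkevich, M.: Online convex programming and generalized infinitesimal gradient
ascent. In: ICML (2003)

\end{thebibliography}
\end{document}
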